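# A short convergence proof for measurement-based optimal routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Güven, La, Shayman and Bhattacharjee proposed a distributed routing algorithm based on simultaneous perturbation stochastic approximation (SPSA). Their main result is its almost sure convergence to the set of optimal routings, for convex, continuously differentiable link costs and suitably decreasing step sizes. We give a short proof. We track the distance to a sublevel set of the cost, and this absorbs the bias of the gradient estimate into a single supermartingale inequality. The proof covers the estimator in their displayed formula and its demand-preserving version. Their second-moment bound on the noise has to be read as a bound on the noise divided by the perturbation, which is automatic for $\pm1$ perturbations. We show by examples that convergence can fail without this reading, and that it can fail if the perturbed rates are projected onto the constraint set itself.

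*Keywords:* Stochastic approximation; Multipath routing; Supermartingales; Error bounds

## 1. Introduction

A network can relieve congestion by splitting the traffic of each source–destination (SD) pair among several paths. The best split minimizes a sum of link costs, but the derivatives of these costs are seldom known. In the algorithm of Güven et al. [1], all SD pairs perturb their rates at once, estimate their gradients from two noisy measurements as in Spall [2], and take a projected step. Proposition 1 of [1] states that the rates converge to the optimal set with probability one. That proposition is the subject of this paper.

The difficulty is that the gradient estimate is biased. The usual short argument applies the theorem of Robbins and Siegmund [3] to the squared distance from a minimizer. It requires the bias, multiplied by the step size, to be summable (see, e.g., [4]). The assumptions of [1] ensure only that the bias tends to zero.

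The standard tool in this situation is the ordinary differential equation (ODE) method of Kushner and Clark [5], whose book is cited in [1] for the proofs. One interpolates the iterates, shows that their limits solve a projected ODE or a differential inclusion, and studies its stability; see also [6,7]. The projection makes this delicate: the authors of [8] report a gap in a standard textbook treatment and fill it for rectangular constraint sets. Another route is to remain in discrete time and control the excursions of the iterates, as is done in [9] for unconstrained problems.

Our proof needs neither a continuous-time limit nor an analysis of excursions. We run the usual short argument with the minimizer replaced by the set of $\delta$-optimal routings. At distance $d$ from this set, the gradient contributes a drift of at least a constant times $d$. The bias contributes at most $o(1)\,d$, so it is eventually dominated at every point and never has to be summed. The only limit theorem needed is Doob's.

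The ingredients are known. The computation of the mean of the estimator is Spall's [2], and the geometric inequality is a case of Robinson's error bound [10]. The tolerance of sharp minima to small gradient errors is familiar from deterministic optimization [11]. Measuring distance to an enlarged target goes back to proofs of Dvoretzky's theorem [12], and related devices are used in [13,14]. Our contribution is to combine these ideas so that the routing result follows from one inequality.

Two points in the statement of [1] require care: the meaning of the moment bound on the noise, and the projection of the perturbed rates. For each, we specify the reading under which we prove convergence and give a counterexample to the reading we exclude. These remarks concern the printed article. We have not seen the online supplement that contains its proofs.

Section 2 sets up the model and the algorithm. Section 3 states the convergence results, Section 4 treats the two points just mentioned, and Section 5 concludes. Appendix I contains the entire proof of the main result and does not depend on the other appendices.

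## 2. The optimization problem

### 2.1. The routing model

There are finitely many links $l$ and SD pairs $s$. Pair $s$ divides a demand $r_s$ among $N_s\ge2$ paths. For a fixed $\epsilon>0$, its rate vector lies in the simplex

$$\Theta_s=\Big\{x_s\in\mathbb R^{N_s}:\ \sum_i x_{s,i}=r_s,\ \ x_{s,i}\ge\epsilon\ \text{ for all } i\Big\},$$

which we assume to be nonempty. Put $\Theta=\prod_s\Theta_s$ and $N=\sum_sN_s$. Let $x^l$ be the sum of the rates of the paths through link $l$, and let $L^s$ be the set of links on the paths of pair $s$. The total cost and the partial cost observed by pair $s$ are

$$C(x)=\sum_l C_l(x^l),\qquad \Lambda_s(x)=\sum_{l\in L^s}C_l(x^l).$$

As in [1], each $C_l$ is convex and continuously differentiable. We take it to be defined on $\mathbb R$, extending it by tangent lines beyond the loads at which it is evaluated.

Write $\nabla_s$ for the gradient with respect to $x_s$. The loads of links outside $L^s$ do not depend on $x_s$, so

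$$\nabla_s\Lambda_s=\nabla_sC. \tag{1}$$

Let $C^*$ be the minimum of $C$ on $\Theta$ and $X^*$ the set of minimizers. We use $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $\Pi$ for Euclidean projection.

### 2.2. Stochastic approximation

At iteration $k$, pair $s$ has deterministic positive gains $a_s(k)$ and $c_s(k)$, and draws a random vector $\Delta_s(k)\in\mathbb R^{N_s}$. It measures its partial cost at $x(k)$ and at a perturbed point $x(k)+u(k)$, which we call the *probe*. Let $\mu_s(k)=\mu_s^+(k)-\mu_s^-(k)$ be the difference of the two measurement errors. The algorithm is

$$x_s(k+1)=\Pi_{\Theta_s}\big[x_s(k)-a_s(k)\hat g_s(k)\big], \tag{2}$$

$$\hat g_{s,i}(k)=\kappa_s\,\frac{\Lambda_s(x(k)+u(k))-\Lambda_s(x(k))+\mu_s(k)}{c_s(k)\,\Delta_{s,i}(k)},\qquad \kappa_s=\frac{N_s}{N_s-1}. \tag{3}$$

We treat two choices of probe together:

$$u_s(k)=c_s(k)\,Q_s\Delta_s(k),\qquad Q_s=I\quad\text{or}\quad Q_s=I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{N_s}. \tag{4}$$

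With $Q_s=I$, these are exactly equations (8) and (9) of [1]. The second choice projects the probe onto the hyperplane on which the demand is met. In both cases $Q_s$ is an orthogonal projection that fixes every difference of two points of $\Theta_s$.

## 3. Convergence of routing with SPSA

### 3.1. Decreasing step size

Let $\mathcal F_k=\sigma(x(0),\dots,x(k))$ and $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$. Put $\hat a(k)=\max_s a_s(k)$ and $\hat c(k)=\max_s c_s(k)$. The assumptions are numbered as in [1], and they apply to all $s,s'$ and $i$.

**A1.** $C$ is convex and differentiable. (This already follows from the model.)

**A2.** The vector $\Delta(k)$ is independent of $\mathcal F_k$. Its coordinates are independent, have mean zero, and are bounded in absolute value by a constant $\alpha$. Moreover, $\sup_k\mathbf E[\Delta_{s,i}(k)^{-2}]<\infty$.

**A3.** $\mathbf E[\mu_s(k)\mid\Delta(k),\mathcal F_k]=0$ and $\sup_k\mathbf E[(\mu_s(k)/\Delta_{s,i}(k))^2]<\infty$.

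**A4.** $\sum_k a_s(k)=\infty$, $\ a_s(k)\to0$, $\ \sum_k a_s(k)^2/c_s(k)^2<\infty$, $\ c_s(k)\to0$, and $c_s(k)/c_{s'}(k)$ is bounded.

**A5.** $a_s(k)/a_{s'}(k)$ is bounded.

**A6.** $\sum_k(\hat a(k)-a_s(k))<\infty$ and $a_s(k)/\hat a(k)\to1$.

The moment bound in A3 is printed in [1] as a bound on $\mathbf E[\mu_s^\pm(k)^2]$. Given A2, the printed bound implies ours in each of the following cases:

- the perturbations are bounded away from zero, as with the usual $\pm1$ choice;
- the noise is independent of the perturbations;
- the printed bound is understood conditionally on $\Delta(k)$.

Without some such proviso the result is false, by Proposition 3(a) below.

**Proposition 1.** *Under A1–A6, for every $x(0)\in\Theta$, the iterates of (2)–(4) satisfy $\operatorname{dist}(x(k),X^*)\to0$ with probability one. Assumption A5 and the summability condition in A6 may be omitted.*

**Proof.** See Appendix I. □

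No Lipschitz condition on the gradient is imposed, and the minimizer need not be unique. Nor do we require $\sum_k a_s(k)c_s(k)$ or $\sum_k a_s(k)c_s(k)^2$ to converge. Both series diverge for the gains used in the simulations of [1], which are of order $k^{-0.602}$ and $k^{-0.101}$.

### 3.2. Constant step size

The same inequality gives a quantitative counterpart of Proposition 2 of [1] when the perturbation size is small.

**Proposition 2.** *Let $a_s(k)=a$ and $c_s(k)=c$ in (2)–(4), and assume A1–A3 with bounds independent of $a$ and $c$. For every $\eta>0$ there are $c_0>0$ and $B'<\infty$ such that, for all $a>0$, $0<c\le c_0$, $n\ge1$ and $x(0)\in\Theta$,*

$$\frac1n\sum_{k<n}\mathbf P\big(\operatorname{dist}(x(k),X^*)\ge\eta\big)\le B'\Big(\frac1{an}+\frac a{c^2}\Big).$$

**Proof.** See Appendix II. □

## 4. Measurement issues

### 4.1. Two readings under which convergence fails

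The displayed estimator in [1] contains no projection. The accompanying text, however, describes projecting $x_s(k)+c_s(k)\Delta_s(k)$ onto $\Theta_s$, and drawing again if the result equals $x_s(k)$. Away from the relative boundary of $\Theta_s$, this projection gives the second choice in (4). At the boundary it is nonlinear, and it can create a bias that does not vanish.

**Proposition 3.** *Each of the following changes makes Proposition 1 false, even for a single SD pair.*

*(a) The moment bound in A3 is replaced by $\sup_k\mathbf E[\mu_s^\pm(k)^2]<\infty$ alone.*

*(b) The probe is replaced by $\Pi_{\Theta_s}[x_s(k)+c_s(k)\Delta_s(k)]$, with or without redrawing.*

**Proof.** See Appendix III. □

### 4.2. Probes that can be routed

A probe can be routed as long as its rates are nonnegative and meet the demand. The margin $\epsilon$ leaves room for such probes. Let $\Theta_s^0$ be the simplex obtained from $\Theta_s$ by replacing $\epsilon$ with $0$.

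**Proposition 4.** *Proposition 1 holds with the probe $\Pi_{\Theta_s^0}[x_s(k)+c_s(k)\Delta_s(k)]$. It also holds if each pair makes independent draws until this probe differs from $x_s(k)$, provided that the individual draws satisfy A2 with a law not depending on $k$, and that A3 holds for the accepted draws.*

**Proof.** See Appendix IV. □

## 5. Conclusion

Under A1–A6, with the moment bound stated in A3, the convergence of the routing algorithm (2)–(4) follows from one supermartingale inequality for the distance to a sublevel set. The bias may tend to zero arbitrarily slowly. In an implementation, the probes should be allowed to use the margin $\epsilon$, since confining them to the constraint set can trap the algorithm at a nonoptimal routing.

## Appendix I. Proof of Proposition 1

We use two standard facts. Projection onto a nonempty closed convex set is nonexpansive. A supermartingale that is bounded below by an integrable random variable converges almost surely to a finite limit (Doob).

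**Lemma 1.** *Assume A1–A3, and suppose that $\hat c(k)\le R$ and $\hat c(k)\le Rc_s(k)$ for all $s$ and $k$. Then*

$$\big|\kappa_s^{-1}\mathbf E_k\hat g_s(k)-Q_s\nabla_sC(x(k))\big|\le\omega(\hat c(k)),\qquad \mathbf E|\hat g_s(k)|^2\le \frac{B}{c_s(k)^2},$$

*where $\omega(c)\to0$ as $c\to0$. The function $\omega$ and the constant $B$ depend only on the model, on $R$, and on the bounds in A2–A3.*

**Proof.** We suppress $k$. We have $|u|\le\alpha\sqrt N\,\hat c$, and $\nabla\Lambda_s$ is uniformly continuous on compact sets. Hence

$$\Lambda_s(x+u)-\Lambda_s(x)=\sum_t c_t\,\nabla_t\Lambda_s(x)\cdot Q_t\Delta_t+\xi_s,\qquad |\xi_s|\le\hat c\,\omega_0(\hat c),$$

where $\omega_0$ is deterministic and $\omega_0(c)\to0$ as $c\to0$. By A2, $\mathbf E_k[\Delta_{t,j}/\Delta_{s,i}]$ is $1$ if $(t,j)=(s,i)$ and is $0$ otherwise. With $\mathbf e_i$ the $i$th unit vector, this gives

$$\mathbf E_k\Big[\frac{Q_t\Delta_t}{\Delta_{s,i}}\Big]=\begin{cases}Q_s\mathbf e_i,&t=s,\\ 0,&t\ne s.\end{cases} \tag{5}$$

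Substitute the expansion into (3), divide by $\kappa_s$, and apply $\mathbf E_k$. By (1) and (5), the linear term gives $(Q_s\nabla_sC(x))_i$. The noise gives zero, by A3. The remainder gives at most $R\,\omega_0(\hat c)\,\mathbf E|\Delta_{s,i}|^{-1}$ in absolute value, and this expectation is bounded by A2. This proves the first bound.

Since $\Lambda_s$ is Lipschitz on compact sets, the cost difference in (3) is bounded by a constant $B_0$. Thus $c_s|\hat g_{s,i}|\le\kappa_s(B_0+|\mu_s|)/|\Delta_{s,i}|$, and A2–A3 give the second bound. □

To cancel the factors $\kappa_s$, we use the norm

$$\|x\|^2=\sum_s\kappa_s^{-1}|x_s|^2.$$

Let $D>0$ bound the diameter of $\Theta$ in this norm. For $\delta>0$, define the compact convex set

$$K_\delta=\{x\in\Theta:\ C(x)\le C^*+\delta\}.$$

**Lemma 2.** *If $x\in\Theta$ and $z$ is the point of $K_\delta$ nearest to $x$ in the norm $\|\cdot\|$, then*

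$$\nabla C(x)\cdot(x-z)\ge\frac\delta D\,\|x-z\|.$$

**Proof.** We may assume that $H=C(x)-C^*>\delta$, since otherwise $z=x$. Take $x^*\in X^*$. By convexity, $x^*+(\delta/H)(x-x^*)$ lies in $K_\delta$. Therefore

$$\|x-z\|\le\frac{H-\delta}{H}\,D\le\frac D\delta\,\big(C(x)-C(z)\big)\le\frac D\delta\,\nabla C(x)\cdot(x-z).\qquad\square$$

**Proof of Proposition 1.** Lemma 1 applies, by A4. Fix $\delta>0$, let $z(k)$ be the point of $K_\delta$ nearest to $x(k)$, and put

$$v(k)=x(k)-z(k),\qquad d_k=\|v(k)\|.$$

These variables are $\mathcal F_k$-measurable. Since $z_s(k)\in\Theta_s$, nonexpansiveness gives

$$d_{k+1}^2\le\|x(k+1)-z(k)\|^2\le\sum_s\kappa_s^{-1}\big|v_s(k)-a_s(k)\hat g_s(k)\big|^2.$$

Expanding the squares, we obtain

$$\mathbf E_kd_{k+1}^2\le d_k^2-2\sum_s a_s(k)\,\kappa_s^{-1}\mathbf E_k\hat g_s(k)\cdot v_s(k)+e_k, \tag{6}$$

where $e_k=\sum_s\kappa_s^{-1}a_s(k)^2\,\mathbf E_k|\hat g_s(k)|^2$. By Lemma 1 and A4, $\mathbf E\sum_ke_k<\infty$.

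We have $Q_sv_s(k)=v_s(k)$, and $\nabla C$ is bounded on $\Theta$. By Lemma 1 and then Lemma 2, the sum in (6) is therefore at least

$$\hat a(k)\big[\nabla C(x(k))\cdot v(k)-\beta_kd_k\big]\ \ge\ \hat a(k)\Big(\frac\delta D-\beta_k\Big)d_k,$$

where $\beta_k$ is a constant multiple of $\omega(\hat c(k))+\max_s\big(1-a_s(k)/\hat a(k)\big)$. The sequence $\beta_k$ is deterministic, and it tends to zero by A4 and the limit in A6. Choose $k_0$ so that $\beta_k\le\delta/(2D)$ for all $k\ge k_0$. For these $k$,

$$\boxed{\ \mathbf E_kd_{k+1}^2\le d_k^2-\frac\delta D\,\hat a(k)\,d_k+e_k.\ } \tag{7}$$

We finish as in [3]. By (7), the process

$$d_k^2+\frac\delta D\sum_{k_0\le j<k}\hat a(j)d_j-\sum_{k_0\le j<k}e_j,\qquad k\ge k_0,$$

is a supermartingale. It is bounded below by the integrable variable $-\sum_{j\ge k_0}e_j$, so it converges almost surely. The last sum converges, hence the nondecreasing middle sum is bounded and converges, and hence so does $d_k^2$. Since $\sum_j\hat a(j)d_j<\infty$ while $\sum_j\hat a(j)=\infty$, the limit of $d_k$ is zero.

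Apply this with $\delta=1,\frac12,\frac13,\dots$. Almost surely, every limit point of $x(k)$ lies in $\bigcap_mK_{1/m}=X^*$. As $\Theta$ is compact, $\operatorname{dist}(x(k),X^*)\to0$. □

## Appendix II. Proof of Proposition 2

By compactness, we can choose $\delta$ so that every point of $K_\delta$ is within Euclidean distance $\eta/2$ of $X^*$. Since $\kappa_s\le2$, the event $\operatorname{dist}(x(k),X^*)\ge\eta$ implies $d_k\ge\eta/3$.

For $c\le1$, Lemma 1 applies with $R=1$, and $\beta_k$ is a constant multiple of $\omega(c)$. Thus there is $c_0>0$ such that (7) holds for all $k\ge0$ when $c\le c_0$. Taking expectations and summing gives

$$\frac{\delta a}{D}\sum_{k<n}\mathbf E d_k\le D^2+nNB\,\frac{a^2}{c^2}.$$

Markov's inequality completes the proof. □

## Appendix III. Proof of Proposition 3

Both examples have one SD pair, whose paths are distinct single links, and we drop the index $s$. For an integer $n\ge2$, write $m=k+n$ and take

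$$a(k)=m^{-1},\qquad c(k)=m^{-1/4}.$$

These gains satisfy A4–A6.

**(a)** Take two paths, $r>2\epsilon$, and $C(x)=x_1^2+x_2^2$. The unique minimizer is the midpoint of the segment $\Theta$. Let $A_k$ be events of probability $1/m$ and let $\sigma_0(k),\sigma_1(k),\sigma_2(k)$ be fair signs, all mutually independent. Set $\Delta_2=\sigma_2$, $\mu^-=0$, and

$$(\Delta_1,\mu^+)=\begin{cases}(\sigma_1m^{-1/2},\ \sigma_0m^{1/2})&\text{on }A_k,\\ (\sigma_1,\ 0)&\text{otherwise.}\end{cases}$$

Then $\mathbf E\Delta_1^{-2}\le2$ and $\mathbf E(\mu^+)^2=1$, and the noise has conditional mean zero. All the assumptions hold in their altered form.

On $A_k$, the numerator in (3) is $\pm m^{1/2}+O(1)$, so

$$a(k)\,|\hat g_1(k)-\hat g_2(k)|=(2+o(1))\,m^{1/4}\to\infty.$$

For large $k$, the event $A_k$ therefore forces $x(k+1)$ to be an endpoint of $\Theta$. By the second Borel–Cantelli lemma, this happens infinitely often with probability one.

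**(b)** Take three paths, $r>3\epsilon$, and $C(x)=\gamma\cdot x$ with $\gamma=(1,0,4)$. Use independent fair signs as perturbations, and no noise. The unique minimizer is $(\epsilon,r-2\epsilon,\epsilon)$. We start at the vertex $y=(r-2\epsilon,\epsilon,\epsilon)$ and show that, for large $n$, the iterates converge to $y$ with positive probability.

The estimator at a point $x$ is

$$\hat g=\tfrac32(\gamma\cdot w)\,\Delta,\qquad w=\frac{\Pi_\Theta[x+c\Delta]-x}{c}.$$

Since $|w|\le\sqrt3$, we have $|\hat g|\le G$ for an absolute constant $G$. At $x=y$, for $c\le\frac34(r-3\epsilon)$, only three of the eight sign vectors give $w\ne0$:

| $\Delta$ | $w$ | $\gamma\cdot w$ |
|---|---|---|
| $(-1,1,-1)$ | $(-1,1,0)$ | $-1$ |
| $(-1,-1,1)$ | $(-1,0,1)$ | $3$ |
| $(-1,1,1)$ | $(-\frac43,\frac23,\frac23)$ | $\frac43$ |

Without redrawing, the mean of $\hat g$ at $y$ is thus $\bar g=(-5,-4,8)/8$. For every $x\in\Theta$,

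$$\bar g\cdot(x-y)=\frac{(x_2-\epsilon)+13(x_3-\epsilon)}8\ge\frac{|x-y|}{16}.$$

Put $t_k=|x(k)-y|$. The vector $w$ is $(2/c)$-Lipschitz in $x$. Hence there is an absolute constant $\rho>0$ such that $t_k\le\rho c(k)$ implies $|\mathbf E_k\hat g(k)-\bar g|\le1/32$, and therefore

$$\mathbf E_k\hat g(k)\cdot(x(k)-y)\ge t_k/32.$$

Redrawing discards only outcomes with $w=0$, for which $\hat g=0$. It multiplies the mean by a factor of at least one, so the last inequality holds in that case too.

Take $n$ so large that also $\rho c(0)\le1/16$. Whenever $t_k\le\rho c(k)$, nonexpansiveness gives

$$\mathbf E_kt_{k+1}^2\le t_k^2-\frac{a(k)t_k}{16}+G^2a(k)^2\le(1-a(k))\,t_k^2+G^2a(k)^2.$$

Let $U_k=t_k^2/c(k)^2$, and let $\tau$ be the first $k$ with $U_k>\rho^2$. Our gains satisfy $(1-a(k))c(k)^2\le c(k+1)^2$. Thus $\mathbf E_kU_{k+1}\le U_k+G^2a(k)^2/c(k+1)^2$ on $\{k<\tau\}$. Since $U_0=0$,

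$$\rho^2\,\mathbf P(\tau\le k)\le\mathbf EU_{k\wedge\tau}\le G^2\sum_{j\ge0}\frac{a(j)^2}{c(j+1)^2}=O(n^{-1/2}).$$

For large $n$, we have $\tau=\infty$ with probability at least $1/2$. On this event $t_k\le\rho c(k)\to0$, so $x(k)\to y\notin X^*$. □

## Appendix IV. Proof of Proposition 4

Let $Q_s$ be the second choice in (4). The projection of $x_s+c_s\Delta_s$ onto the demand hyperplane is $x_s+c_sQ_s\Delta_s$, whose coordinates are at least $\epsilon-2\alpha c_s$. Once $2\alpha\hat c(k)\le\epsilon$, this point lies in $\Theta_s^0$ and so equals the probe. The proof of Proposition 1 uses only large $k$, and the first assertion follows.

Since $x_s(k)$ lies in the relative interior of $\Theta_s^0$, a draw is rejected exactly when $Q_s\Delta_s=0$. The probability $q_s$ of this event does not depend on $k$. It is less than one, because the coordinates are independent and nonconstant.

The accepted vectors of different pairs remain independent of one another and of $\mathcal F_k$. Their inverse second moments increase by a factor of at most $1/(1-q_s)$. Rejected draws contribute zero to the expectations of $Q_s\Delta_s$ and $Q_s\Delta_s/\Delta_{s,i}$. Hence (5) holds for the accepted vectors, with $Q_s\mathbf e_i/(1-q_s)$ in place of $Q_s\mathbf e_i$.

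Lemma 1 therefore holds with $\kappa_s/(1-q_s)$ in place of $\kappa_s$ in its first bound. After the same replacement in the norm, the rest of Appendix I applies unchanged. □
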